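\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{A Sharp Threshold for the Decomposition Property\\ of a $GI^{X}/G/1$ Queue with Vacations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kleiner, Frostig and Perry factorized the generating function of the number of customers in the working mode of an $M^X/G/1$ queue with an arbitrary vacation mode. We replace the Poisson input by a renewal process that restarts with each working period and whose interarrival time has a density. We show that the factorization can still hold for every vacation mode. For every load below one and every geometric batch size, single arrivals included, we construct a non-Poisson example whose interarrival and service times are of phase type, with transforms of degree five. Among non-Poisson queues with rational transforms neither degree can be lowered. This lower bound holds under a condition on the batch size that covers bounded and geometric batches. For arbitrary batches and services, the factorization forces the interarrival time to have coefficient of variation one.
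\end{abstract}

\section{Introduction}

A single server divides its time between a {\it working mode} and a {\it vacation mode}. A working period opens with a random number $Y$ of customers, inherited from the vacation, and lasts until the system is empty. No structure is imposed on the vacation, so $Y$ may have any distribution with finite mean on the positive integers.

Kleiner, Frostig and Perry \cite{KFP} study this system when the working mode is an $M^X/G/1$ queue. They write the probability generating function (PGF) of the number of customers in the working mode as a product of three terms. The vacation enters only through the last term, which is the equilibrium PGF of $Y$. Both of their proofs use the lack of memory of the arrivals.

We ask how far this assumption can be relaxed. In our working mode the batches arrive according to a renewal process, started afresh when the working period opens, and the interarrival time has a density. One may expect that a decomposition valid for {\it every} $Y$ forces Poisson arrivals. This is false, and we find exactly where the exceptions with rational transforms begin. The {\it degree} of a distribution is the degree of the denominator of its Laplace--Stieltjes transform (LST). A distribution with $d$ phases has degree at most $d$.

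Theorem \ref{th.lower} is the lower bound. The decomposition always forces the interarrival time to have coefficient of variation one. Suppose further that the batch PGF tends to infinity at its radius of convergence. Then a non-Poisson queue with rational transforms can have the decomposition property only if both its interarrival and its service time have degree at least five. Theorem \ref{th.five} attains the two bounds simultaneously, for every load and every geometric batch size. Theorem \ref{th.twin} gives a non-Poisson queue with single arrivals that obeys even the explicit $M/G/1$ formula of \cite{KFP}, with a modified service distribution, for every $Y$.

The decomposition of the queue length under generalized vacations is due to Fuhrmann and Cooper \cite{FC}. Shanthikumar \cite{Sh} extends it to batches and to some state-dependent models. Boxma and Kella \cite{BK} decompose the workload under L\'evy input. The known results for other inputs have a different form. Doshi \cite{Do} decomposes the waiting time in the $GI/G/1$ queue with vacations. Tian et al.\ \cite{TZC} decompose the $GI/M/1$ queue length under exponential vacations, with an extra term that depends on the working mode. Chang et al.\ \cite{CTCL} obtain a matrix factorization for batch Markovian arrivals.

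A related line of work asks whether a consequence of Poisson arrivals characterizes them; see Wolff \cite{Wo}. Whitt \cite{Wh} studies the many $GI/M/1$ queues that share one equilibrium distribution. Such a coincidence concerns a single $Y$. We are not aware of an earlier non-exponential interarrival density for which the decomposition holds for all $Y$. Our tools are classical: renewal theory \cite{Fe} and contour integration for queues with rational transforms \cite{Co}.

Section 2 contains the model, the lower bound and the construction that attains it. Section 3 applies the method to the $M/G/1$ formula and to the $N$-policy.

\section{The Threshold Result}

\subsection{Model Description}

Let $A$, $B$ and $S$ be the generic interarrival time, batch size and service time in the working mode. The three i.i.d.\ sequences are independent of each other and of $Y$. We assume throughout that $A$ has a density, $B\ge1$, $S>0$, and
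\[
\E A=1,\qquad \rho=\E B\,\E S<1 .
\]
A working period opens at time $0$ with a new service and a new interarrival time. This is automatic when the vacation ends at an arrival epoch. Put
\[
a(s)=\E e^{sA},\qquad b(s)=\E e^{-sS},\qquad B(z)=\E z^B .
\]
Note the opposite signs in $a$ and $b$. We write $\deg A$ and $\deg S$ for the degrees of the denominators of $a$ and $b$ in lowest terms. The degree is $\infty$ if the transform is not rational. A variable is {\it light tailed} if it has a finite exponential moment.

Let $m_n(j)$ be the expected time with $j$ customers in a working period that opens with $n$ customers, with $m_n(j)=0$ for $j\le0$. Let $M_n(z)=\sum_jm_n(j)z^j$. By the renewal reward theorem, the PGF of the number of customers given the working mode is
\[
\widetilde G_Y(z)=\frac{\E M_Y(z)}{\E M_Y(1)} .
\]
In particular $\widetilde P_1=\widetilde G_B$ is the PGF for the regular $GI^X/G/1$ queue, given that the server is busy. Let $\Psi^e(z)=(1-\E z^Y)/((1-z)\E Y)$, and define $B^e$ from $B$ in the same way. We say that the {\it decomposition property} holds if
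\begin{equation}\label{dec}
\widetilde G_Y(z)=\widetilde P_1(z)\,(B^e(z))^{-1}\,\Psi^e(z),\qquad |z|<1,
\end{equation}
for every $Y\ge1$ with finite mean. Theorem 1 of \cite{KFP} states that it holds when $A$ is exponential.

Let $\Sigma_i$ be the sum of the first $i$ service times, with $\Sigma_i=0$ for $i\le0$. Let $\Gamma_j$ be the arrival time of batch $j$ and $L_j$ the total size of the first $j$ batches. Then $\xi_j=\Sigma_{L_j}-\Gamma_j$ is a non-lattice random walk with drift $\rho-1$. Let $N(t)$ count the customers arriving in $(0,t]$, and put
\[
D(t)=\max\{i:\Sigma_i\le t\},\qquad X(t)=N(t)-D(t).
\]
A working period that opens with $n$ customers ends at the time $\tau_n$ when $X$ first hits $-n$. Let $I_n$ be the time from $\tau_n$ to the next batch, with $I_0=A$, and put $a_n(s)=\E e^{sI_n}$. If $\nu$ is the index of that batch, then $\E\nu<\infty$. Wald's identity gives $\E\tau_n+\E I_n=\E\nu$ and $\E\tau_n=n\E S+\rho(\E\nu-1)$. Hence
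\begin{equation}\label{wald}
(1-\rho)M_n(1)=n\E S+\rho(\E I_n-1).
\end{equation}

Let $I$ be the idle period of the regular queue. It has a density and a finite mean, and its law is the mixture of the laws of the $I_n$ with weights $\PP(B=n)$. The time $\tau_n$ does not change if the initial work $\Sigma_n$ is done only when no other work is present. Therefore:
\begin{itemize}
\item[(R)] $I_n$ is the residual life, at the independent time $\Sigma_n$, of a renewal process whose first interval is distributed as $A$ and whose later intervals are distributed as $I$.
\end{itemize}
By renewal theory, $\E I_n=o(n)$ and $I_n$ converges in law to the equilibrium distribution of $I$. If all the $I_n$ are distributed as $A$, then so is $I$, and $A$ equals its own equilibrium distribution. Thus
\begin{equation}\label{expo}
a_n\equiv a\ \text{ for all } n\quad\Longrightarrow\quad A\text{ is exponential}.
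\end{equation}

Under $\PP_n$ let the first batch arrive at an independent time distributed as $I_n$, all else being unchanged. Define
\[
g_n(k)=\int_0^\infty\PP_n(X(t)=k)\,dt,\qquad k\in\mathbb Z .
\]

\begin{lemma}\label{lem.crit}
The decomposition property holds if and only if $g_n(k)=g_0(k)<\infty$ for all $n$ and $k$. In that case $g_0(k)=\sum_{l>k}m_1(l)\le M_1(1)$ and
\begin{equation}\label{Mn}
M_n(z)=M_1(z)(1+z+\dots+z^{n-1}),\qquad n\ge1 .
\end{equation}
\end{lemma}

\begin{proof}
Property (\ref{dec}) says that $\widetilde G_Y/\Psi^e$ does not depend on $Y$, and this follows from (\ref{Mn}). Conversely, $Y=n$ gives (\ref{Mn}) up to a constant factor, and $Y$ uniform on $\{1,n\}$ shows that the factor is $1$. So the decomposition property is equivalent to (\ref{Mn}), that is, to
\begin{equation}\label{mn}
m_n(n+k)=\sum_{l=k+1}^{k+n}m_1(l),\qquad n\ge1,\ k\in\mathbb Z.
\end{equation}
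Splitting the path of $X$ at $\tau_n$ gives
\begin{equation}\label{split}
g_0(k)=m_n(n+k)+g_n(n+k).
\end{equation}
Since $\tau_n\to\infty$, we have $m_n(n+k)\uparrow g_0(k)$. Thus (\ref{mn}) yields the formula for $g_0$, and then (\ref{split}) yields $g_n=g_0$. If $g_n=g_0<\infty$ for all $n$, then (\ref{mn}) follows from (\ref{split}) by telescoping.
\end{proof}

\subsection{The Lower Bound}

The following condition holds for bounded, geometric and shifted Poisson batch sizes, among others.

\begin{assumption}\label{ass}
$B(z)\to\infty$ as $z$ increases to the radius of convergence $r_B\in(1,\infty]$.
\end{assumption}

\begin{theorem}\label{th.lower}
Suppose that the decomposition property holds.
\begin{enumerate}
\item[(a)] $\E A^2=2$, that is, $A$ has coefficient of variation one.
\item[(b)] Suppose also that Assumption \ref{ass} holds and that $A$ is not exponential. Then $\deg A\ge5$ and $\deg S\ge4$. If $\deg A<\infty$, then $\deg S\ge5$. If $A$ is light tailed, then so is $S$.
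\end{enumerate}
\end{theorem}

The number five arises as follows. The next two lemmas show that $a_n-a$ has a triple zero at the origin and a further zero on the negative axis. Its numerator has degree less than $\deg A$.

\begin{lemma}\label{lem.mom}
If the decomposition property holds, then $\E I_n=1$ and $\E I_n^2=2$ for all $n\ge0$.
\end{lemma}

\begin{proof}
By (\ref{wald}) and (\ref{Mn}), $\E I_n-1=n(\E I_1-1)$. Since $\E I_n=o(n)$, we get $\E I_n=1$ for all $n$, and so $\E I=1$. Fatou's lemma and (R) give $\E I^2/2\le1$. As $I$ is stochastically larger than $(A-\Sigma_B)^+$, also $\E A^2<\infty$. Then $\E I_n^2<\infty$ by (R) and Wald's identity.

Fix $n$ and put $\Delta(x)=\E(x-I_n)^+-\E(x-A)^+$. This function vanishes for $x\le0$ and equals $\E(I_n-x)^+-\E(A-x)^+$ for $x\ge0$. So it is directly Riemann integrable, and $\int\Delta=(\E I_n^2-\E A^2)/2$. By the renewal theorem on the line \cite[XI.9]{Fe}, the series $U(x)=\sum_{j\ge0}\E\Delta(x+\xi_j)$ converges absolutely and boundedly, and
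\[
U(-\infty)=0,\qquad U(+\infty)=\frac1{1-\rho}\int\Delta .
\]

Let $T_l$ be the time from the first batch to the arrival of the $l$th arriving customer, and put
\[
\delta(k)=\sum_{l\ge1}\E\Delta(\Sigma_{l-k}-T_l).
\]
Grouping the customers by their position $r$ within a batch gives
\[
\delta(k)=\sum_{r\ge1}\PP(B\ge r)H(r-k),\qquad H(m)=\sum_{j\ge0}\E\Delta(\Sigma_{L_j+m}-\Gamma_j).
\]
Let $J$ be the first $j\ge0$ with $L_j+m\ge0$. The terms with $j<J$ vanish, so $H(m)=\E U(\Sigma_{L_J+m}-\Gamma_J)$. For $m\ge0$ the argument of $U$ is $\Sigma_m$, which tends to $\infty$ with $m$. For $m<0$ it is at most $\xi_J$, which tends to $-\infty$ as $m\to-\infty$. By dominated convergence,
\begin{equation}\label{limits}
\delta(+\infty)=0,\qquad \delta(-\infty)=\frac{\E B}{1-\rho}\int\Delta .
\end{equation}

For $y\ge0$, $(\Sigma_{i+1}-y)^+-(\Sigma_i-y)^+$ is the time after $y$ during which $D(t)=i$. Hence
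\[
\delta(k-1)-\delta(k)=\sum_{i\ge0}\int_0^\infty\PP(D(t)=i)\big[\PP_n(N(t)\ge i+k)-\PP_0(N(t)\ge i+k)\big]dt .
\]
So $\delta(k-1)-2\delta(k)+\delta(k+1)=g_n(k)-g_0(k)=0$. A bounded affine sequence is constant, and (\ref{limits}) gives $\E I_n^2=\E A^2$. It follows that $\E I^2=\E A^2$ and that the $I_n$ are uniformly integrable. Therefore $1=\lim\E I_n=\E I^2/2=\E A^2/2$.
\end{proof}

\begin{lemma}\label{lem.root}
Under the hypotheses of Theorem \ref{th.lower}(b), suppose that $A$ or $S$ is light tailed. Then there is $\gamma>0$ such that $\E e^{xS}<\infty$ for some $x>\gamma$, and $a_n(-\gamma)=a(-\gamma)$ for all $n$.
\end{lemma}

\begin{proof}
Fix any $n$ with $u=a_n-a\not\equiv0$. By (\ref{expo}) there is at least one.

{\it Step 1: the choice of $\gamma$.} Let
\[
\kappa(x)=\E e^{x\xi_1}=a(-x)B(b(-x)),\qquad \gamma=\sup\{x\ge0:\kappa(x)\le1\}.
\]
If $\xi_1\le0$ almost surely, then $\E I=1-\rho$, contrary to Lemma \ref{lem.mom}. So $\gamma<\infty$, $\kappa(\gamma)\le1$, and $\kappa<1$ on $(0,\gamma)$. If $S$ is light tailed, then $\gamma>0$. If $A$ is light tailed, then so is $I_n$, because $\E e^{xI_n}\le\E\nu\,\E e^{xA}$ for $x>0$. In both cases $a$ and $u$ are bounded and analytic in a half-plane $\re s<2\epsilon-\gamma$ with $\epsilon>0$.

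By Assumption \ref{ass} there is $\zeta\in[1,r_B)$ with $B(\zeta)a(-\gamma)=1$, and $b(-\gamma)\le\zeta$. Since $A$ has a density, $-\gamma$ is the only zero of $1-B(\zeta)a(s)$ in $\re s\le-\gamma$, and it is simple. For the same reason $a(s)\to0$ as $|s|\to\infty$ in $\re s\le\epsilon-\gamma$. Decrease $\epsilon$ if necessary. Then for complex $z$ near $\zeta$, the function $1-B(z)a(s)$ has exactly one zero $\sigma=\sigma(z)$ in $\re s\le\epsilon-\gamma$. This zero is analytic in $z$, with $\sigma(\zeta)=-\gamma$ and $\sigma'(\zeta)<0$.

{\it Step 2: isolating the pole.} Write $w=B(z)$, and put
\[
f_z(t)=\E_nz^{N(t)}-\E_0z^{N(t)},\qquad d_z(t)=\E z^{-D(t)} .
\]
Summing over the number of batches gives, for $\re s$ sufficiently negative,
\[
\int_0^\infty e^{st}f_z(t)\,dt=\frac{(1-w)u(s)}{s(1-wa(s))}.
\]
Subtract the principal part at $\sigma$. The remainder is analytic in $z$ and in $\re s\le\epsilon-\gamma$, and it is uniformly $O((1+|s|)^{-1})$. By the Paley--Wiener theorem,
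\begin{equation}\label{fz}
f_z(t)=\frac{(1-w)u(\sigma)}{\sigma w\,a'(\sigma)}\,e^{-\sigma t}+e_z(t),
\end{equation}
where $z\mapsto e^{(\epsilon-\gamma)t}e_z(t)$ is analytic with values in $L^2(0,\infty)$.

Markov's inequality gives $\PP(D(t)=i)\le\max(1,b(x))\,b(x)^ie^{xt}$ for real $x\ge-\gamma$. Hence
\begin{equation}\label{dz}
d_z(t)=O(e^{xt})\quad\text{locally uniformly in }|z|>b(x).
\end{equation}
We may take $x=\epsilon/2-\gamma$, since then $b(x)<\zeta$. Thus $\int_0^\infty e_zd_z\,dt$ is analytic near $\zeta$.

{\it Step 3: an identity on an arc.} We claim that on some arc ending at $\zeta$,
\begin{equation}\label{arc}
\re\sigma>-\gamma,\qquad b(\re\sigma)<|z|,\qquad \int_0^\infty f_z(t)d_z(t)\,dt=0 .
\end{equation}
If $\gamma>0$, take $z$ real and slightly below $\zeta$. Then $\sigma\in(-\gamma,0)$, and $\kappa(-\sigma)<1$ gives $b(\sigma)<z$. Choose $x\in(-\gamma,\sigma)$ with $b(x)<z$. Since $wa(x)<1$, the function $e^{xt}\E_nz^{N(t)}$ is integrable. By (\ref{dz}),
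\[
\sum_kz^kg_n(k)=\int_0^\infty\E_nz^{N(t)}\,d_z(t)\,dt<\infty,
\]
and the same holds with $n$ replaced by $0$. Lemma \ref{lem.crit} gives (\ref{arc}).

If $\gamma=0$, take $z=e^{\ii\phi}$ with small $\phi>0$. Then $\sigma\neq0$ and $|a(\sigma)|\ge1$, so $\re\sigma>0$. For $\eta>0$, regard $\int e^{-\eta t}f_zd_z\,dt$ as a function on the whole unit circle. Its Fourier coefficients are
\[
\int_0^\infty e^{-\eta t}\big[\PP_n(X(t)=k)-\PP_0(X(t)=k)\big]dt .
\]
By Lemma \ref{lem.crit} they are bounded by $M_1(1)$ and tend to $0$ as $\eta\downarrow0$. So the function tends to $0$ in the sense of distributions. By (\ref{fz}) it also converges to $\int f_zd_z\,dt$, locally uniformly on the open arc. This gives (\ref{arc}).

{\it Step 4: continuation.} On the arc,
\[
\int_0^\infty e^{-\sigma t}d_z(t)\,dt=\frac{z(1-b(\sigma))}{\sigma(z-b(\sigma))}.
\]
Substitute (\ref{fz}) into (\ref{arc}), and use $s=\sigma(z)$ as the variable, with inverse $z(s)$. The factor $\sigma^2/(1-w)$ is analytic at $\zeta$, even when $\gamma=0$. We obtain
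\begin{equation}\label{key}
u(s)(1-b(s))=K(s)(z(s)-b(s)),
\end{equation}
with $K$ analytic near $-\gamma$. By the identity theorem, (\ref{key}) holds in the right half of a disc centered at $-\gamma$.

If $K\equiv u$, then $u(s)(z(s)-1)\equiv0$, which is impossible. Hence $b=(Kz-u)/(K-u)$ extends meromorphically to the disc. It has no pole at $-\gamma$, because $|b|\le\zeta$ in the half disc. The LST of a positive variable is singular at its abscissa of convergence \cite[Theorem II.5b]{Wi}. So $\E e^{xS}<\infty$ for some $x>\gamma$.

As $b(-\gamma)<r_B$, the function $\kappa$ is finite slightly beyond $\gamma$. Since $\kappa'(0)<0$, this forces $\gamma>0$ and $\kappa(\gamma)=1$. Thus $b(-\gamma)=\zeta>1$, and (\ref{key}) gives $u(-\gamma)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th.lower}]
Part (a) is the case $n=0$ of Lemma \ref{lem.mom}. The last assertion of (b) is contained in Lemma \ref{lem.root}. A variable of finite degree is light tailed, so Lemma \ref{lem.root} applies in each case below. We also use a standard fact. If a density $f$ has a rational transform, then any mixture of its translates $f(x+\cdot)$, $x\ge0$, has a transform with the same denominator and a numerator of lower degree.

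{\it The degree of $A$.} Let $\deg A<\infty$. Given the age $x$ of the interarrival time at $\tau_n$, the variable $I_n$ is distributed as $A-x$ conditioned on $A>x$. So $a_n-a$ is a polynomial of degree less than $\deg A$, divided by the denominator of $a$. By Lemmas \ref{lem.mom} and \ref{lem.root} this polynomial is divisible by $s^3(s+\gamma)$. By (\ref{expo}) it is nonzero for some $n$. Hence $\deg A\ge5$.

{\it The degree of $S$.} Let $b=Z/Q$ in lowest terms, with $Q$ monic of degree at most $4$. Put $\iota(s)=\E e^{sI}$. Let $V_n$ be the renewal measure with first interval $I_n$ and later intervals $I$, so that $\int e^{st}V_n(dt)=a_n/(1-\iota)$. By (R), this renewal process, viewed from an independent time $S$, is the one with first interval $I_{n+1}$. Hence for $-\gamma\le s<0$,
\[
\frac{a_{n+1}}{1-\iota}=\frac{b\,a_n}{1-\iota}-\int\E\big[e^{-s(S-t)};S>t\big]V_n(dt)=\frac{b\,a_n}{1-\iota}-\frac{q_n}{Q},
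\]
where $q_n$ is a polynomial of degree less than $\deg S$. With $v_n=a_{n+1}-a_n$ we get
\[
v_{n+1}-bv_n=-(1-\iota)(q_{n+1}-q_n)/Q .
\]
The left side vanishes at $-\gamma$ and is $o(s^2)$ as $s\uparrow0$, while $1-\iota(s)\sim-s$. Therefore $q_{n+1}-q_n=c_ns^2(s+\gamma)$ for a constant $c_n$.

If $\deg S\le3$, then every $c_n$ is zero and $v_n=b^nv_0$. On $(-\gamma,0)$ we have $b>1$ and $|v_n|\le1$. So all the $v_n$ vanish, contrary to (\ref{expo}).

It remains to exclude $\deg S=4$ when $\deg A<\infty$. The rational functions
\[
W_n=\frac{v_nQ}{(1-\iota)\,s^2(s+\gamma)}
\]
span a nonzero complex vector space of finite dimension. They are bounded on $\re s\le0$, vanish at the zeros of $Q$, and satisfy $W_{n+1}=bW_n-c_n$. Fix a zero $s_0$ of $Q$. The linear map $W\mapsto bW-(bW)(s_0)$ sends $W_n$ to $W_{n+1}$, so it has an eigenvector in this space. An eigenvector with eigenvalue $\lambda$ is a nonzero multiple of $1/(b-\lambda)$. Since it is bounded on $\re s\le0$, we have $\lambda\ne0$, and all four roots of $b(s)=\lambda$ lie in $\re s>0$.

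We may take $\lambda$ real. Indeed, suppose that it is not. The closed curve $b(\ii y)$, $y\in\mathbb R\cup\{\infty\}$, winds four times around each of $\lambda$ and $\bar\lambda$. So it meets each of the two vertical rays going outward from these points for at least four values of $y$. Clearing denominators shows that $\re b(\ii y)=\re\lambda$ has at most eight solutions in $\mathbb R\cup\{\infty\}$. Hence the curve misses the segment from $\lambda$ to $\bar\lambda$. Thus $\re\lambda\ne0$, the curve winds four times around $\re\lambda$, and we may replace $\lambda$ by $\re\lambda$.

Let $Q_3>0$ and $Z_3=\lim_{s\to\infty}sb(s)\ge0$ be the coefficients of $s^3$ in $Q$ and $Z$. The sum of the four roots is $Z_3/\lambda-Q_3$ and is positive, so $\lambda>0$. Also $\lambda<1$, because $|b|<1$ in $\re s>0$. On the positive axis $b$ decreases from $1$ to $0$ with $b'<0$. So the real quartic $Z-\lambda Q$ has exactly one real root, and that root is simple. This is impossible.
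\end{proof}

\noindent{\bf Special cases:}
\begin{enumerate}
\item $A$ is uniform, hyperexponential, gamma or Weibull, and is not exponential. By (a), the decomposition property fails for all batch and service distributions.
\item $A$ has at most four phases, or $S$ has at most three, and Assumption \ref{ass} holds. By (b), the decomposition property requires Poisson arrivals, whatever the other distribution is.
\end{enumerate}

\subsection{Attaining the Bound}

In this subsection $\PP(B=k)=p(1-p)^{k-1}$ for $k\ge1$, where $0<p\le1$. The value $p=1$ gives single arrivals.

\begin{theorem}\label{th.five}
For every $p\in(0,1]$ and $\rho\in(0,1)$ there are phase-type variables $A$ and $S$, with $\E A=1$, load $\rho$ and $\deg A=\deg S=5$, for which the decomposition property holds. In particular, the arrivals are not Poisson.
\end{theorem}

We add four complex poles to the exponential transform $a_*(s)=1/(1-s)$ and cancel them by zeros of $b$. This makes every $I_n$, $n\ge1$, exponential. The infinitely many conditions of Lemma \ref{lem.crit} then reduce to sums of four residues, and we arrange for these to cancel in conjugate pairs. Placing the new poles far from the real axis keeps both densities positive.

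Put $\hat a=1-p+pa$, the transform of the time between consecutive customers. Integrals in $ds$ are taken upward along $\re s=-\epsilon$, where $\epsilon>0$ is so small that $\E e^{\epsilon S}<1/\hat a(-\epsilon)$.

\begin{lemma}\label{lem.test}
Let $a$ and $b$ be rational, and suppose that the only pole of $ab$ in $\re s>0$ is a simple pole at $1$. Put
\[
\Phi=\frac{a-a_*}{s^2(1-\hat ab)} .
\]
Then the decomposition property holds provided that
\begin{equation}\label{test}
\int\Phi(1-b)\,\hat a^{\,j}\,ds=0\quad(j\ge0),\qquad \int\Phi(1-b)\,b^j\,ds=0\quad(j\ge1).
\end{equation}
\end{lemma}

\begin{proof}
By partial fractions, the density of $S-A$ on $(-\infty,0)$ is a multiple of $e^x$. For $n\ge1$ consider the sequence whose $l$th term is $\Sigma_{n+l-1}$ minus the arrival time of the $l$th arriving customer, with zeroth term $\Sigma_{n-1}\ge0$. Its first negative term is $-I_n$. Its steps are independent, and each is distributed as $S-A$ or as a mixture of $S-A$ and $S$. By lack of memory $I_n$ is exponential with mean $1$. Thus $a_n=a_*$ for $n\ge1$.

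Let
\[
\bar g_n(k)=\sum_{l\ge k}g_n(l)=\sum_{i\ge0}\int_0^\infty\PP(D(t)=i)\,\PP_n(N(t)\ge i+k)\,dt .
\]
For $i\ge0$ and $l\ge1$,
\[
\int_0^\infty e^{-st}\PP(D(t)=i)\,dt=\frac{b^i(1-b)}s,\qquad
\int_0^\infty e^{st}\PP_n(N(t)\ge l)\,dt=-\frac{a_n\hat a^{\,l-1}}s .
\]
Apply Parseval's formula on $\re s=-\epsilon$ and sum the geometric series in $i$. This gives
\begin{equation}\label{gbar}
\bar g_n(k)=(1-k)^+\,\E S+\frac1{2\pi\ii}\int\frac{a_n\,(b-1)\,\chi_k}{s^2(1-\hat ab)}\,ds<\infty,
\end{equation}
where $\chi_k=\hat a^{\,k-1}$ for $k\ge1$ and $\chi_k=b^{1-k}$ for $k\le0$. So (\ref{test}) says that $\bar g_n=\bar g_0$, and Lemma \ref{lem.crit} applies.
\end{proof}

\begin{lemma}\label{lem.pos}
Fix $r$. Let $\mu>0$ and $x_j,y_j\in\mathbb C$ range over a bounded set, with $\re y_j\le-\mu-\frac12$. As $\omega\to\infty$,
\[
\varphi(s)=\frac1{s+\mu}\prod_{j=1}^r\frac{(s-\ii\omega-x_j)(s+\ii\omega-\bar x_j)}{(s-\ii\omega-y_j)(s+\ii\omega-\bar y_j)}
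\]
is the Laplace transform of a real function $e^{-\mu t}(1+O(1/\omega))$, uniformly in $t\ge0$ and in the parameters. For large $\omega$, $\varphi/\varphi(0)$ is the LST of a phase-type distribution.
\end{lemma}

\begin{proof}
The inverse transform is the sum of the residues of $\varphi(s)e^{st}$. The residue at $-\mu$ is $e^{-\mu t}(1+O(1/\omega))$. Enclose the other poles in two rectangles of bounded size, lying in $\re s\le-\mu$, whose sides are at distance at least $\frac12$ from the poles. On these sides $|\varphi|=O(1/\omega)$, so these poles contribute $O(e^{-\mu t}/\omega)$.

The last assertion follows from O'Cinneide's theorem \cite{OC}. It states that a distribution with a rational LST and a continuous positive density on $(0,\infty)$ is of phase type if the LST has a unique pole of maximal real part.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th.five}]
Put $h=1/(p\rho)>1$. Let $\gamma$ range over a compact interval in $(0,\infty)$ with $1/\rho-1$ in its interior, so short that $\mu=(1+\gamma)/p\le2h$. All limits are taken as $\omega\to\infty$. They are uniform in $\gamma$ and locally uniform in the complex variables $x$ and $s$, away from poles. Zeros are located from these limits by Hurwitz's theorem.

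{\it The interarrival time.} Define $c=(34h/\omega)^2$ and
\begin{equation}\label{defa}
C(s)=\big((s-5h)^2+\omega^2\big)^2,\qquad F=C+c\,s^3(s+\gamma),\qquad a=\frac F{(1-s)C}.
\end{equation}
At $s=\ii\omega+hx$,
\[
\frac C{-4h^2\omega^2}\to(x-5)^2,\qquad \frac F{-4h^2\omega^2}\to(x-5)^2-289,\qquad
\omega a\to\ii\Big(1-\frac{289}{(x-5)^2}\Big).
\]
So the zeros of $F$ are $\pm\ii\omega+22h+o(1)$ and $\pm\ii\omega-12h+o(1)$. Also $a=a_*+O(s^3)$ at the origin. By Lemma \ref{lem.pos}, for large $\omega$ the function $a(-s)$ is the LST of a phase-type variable $A$ with mean $1$ and degree $5$.

{\it Two points at which $a$ is real.} Taking $x=-5+\ii y$ with $y$ real, we find
\[
\omega\im a(\ii\omega+hx)\to1-289\,\frac{100-y^2}{(100+y^2)^2}=\frac{(y^2-36)(y^2+525)}{(y^2+100)^2},
\]
and the derivatives in $y$ converge too. The limit has simple zeros at $y=\pm6$. So for large $\omega$ there are $\omega_1=\omega-6h+o(1)$ and $\omega_2=\omega+6h+o(1)$, continuous in $\gamma$, such that $a$ is real at the points $\eta_l=-5h+\ii\omega_l$. Put
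\[
R(s)=\big((s+5h)^2+\omega_1^2\big)\big((s+5h)^2+\omega_2^2\big).
\]
Its zeros $\eta_l,\bar\eta_l$ are simple. Since $R$ is even in $s+5h$,
\begin{equation}\label{odd}
R'(\bar\eta_l)=-R'(\eta_l),\qquad l=1,2.
\end{equation}

{\it The service time.} Define
\begin{equation}\label{defb}
\beta=\frac{F(1)}{(1+\gamma)R(1)},\qquad Q=(1-p)C+p\,\frac{\beta s(s+\gamma)R-F}{s-1},\qquad b=\frac CQ .
\end{equation}
By the choice of $\beta$, $Q$ is a real polynomial of degree $5$. Moreover $Q(0)=C(0)$ and $\beta\to1/(1+\gamma)$. Direct substitution gives
\[
\frac{Q(s)}{\omega^4}\to1+\frac s\mu,\qquad
\frac{Q(\ii\omega+hx)}{\omega^3}\to-\frac{4\ii h^2}\mu\big((x+5)^2+36\big).
\]
Hence $Q$ has one real zero $-\mu+o(1)$ and four zeros $-5h\pm\ii(\omega\pm6h)+o(1)$. By Lemma \ref{lem.pos}, for large $\omega$ the function $b$ is the LST of a phase-type variable $S$ of degree $5$.

The load $-b'(0)/p$ is continuous in $\gamma$ and tends to $1/(1+\gamma)$. By the intermediate value theorem, for each large $\omega$ some $\gamma$ makes it equal to $\rho$. Fix such $\omega$ and $\gamma$.

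{\it The decomposition.} We have $ab=F/((1-s)Q)$, so Lemma \ref{lem.test} applies. From (\ref{defa}) and (\ref{defb}) we get the exact identities
\begin{equation}\label{exact}
\frac1b-\hat a=\frac{p\beta\,s(s+\gamma)R}{(s-1)C},\qquad \Phi=-\frac c{p\beta}\cdot\frac1{bR}.
\end{equation}
For $j\ge1$, the function $(1-b)b^{j-1}/R$ is analytic and $O(|s|^{-4})$ in $\re s\ge-\epsilon$. Closing the contour to the right gives the second family in (\ref{test}).

For $j\ge0$, the function $(1/b-1)\hat a^{\,j}/R$ is $O(|s|^{-3})$, and its only poles in $\re s\le-\epsilon$ are the zeros of $R$. By (\ref{exact}), its residue at such a zero $\eta$ is
\[
\frac{(\hat a(\eta)-1)\,\hat a(\eta)^j}{R'(\eta)} .
\]
Since $\hat a(\eta_l)$ is real, the numerator is the same at $\eta_l$ and at $\bar\eta_l$. By (\ref{odd}) the two residues cancel. Closing the contour to the left gives the first family in (\ref{test}).
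\end{proof}

\begin{remark}
The sample path proof in \cite{KFP} divides the working period into i.i.d.\ sub-busy periods. It does not apply here, since the first sub-busy period starts with an arrival clock distributed as $A$ and the later ones with an exponential clock. Their expected occupation times nevertheless agree. By (\ref{expo}), the clocks cannot all have the same law in any non-Poisson example.
\end{remark}

\begin{remark}
The examples are close to Poisson, with interarrival density $e^{-t}(1+O(1/\omega))$, but (\ref{dec}) holds exactly for each large $\omega$. We leave two questions open: whether examples exist for non-geometric batches, and whether $\deg S=4$ is possible when $a$ is not rational.
\end{remark}

\section{Applications}

In this section customers arrive singly, so that $p=1$ and $\hat a=a$.

\subsection{The $M/G/1$ formula without Poisson arrivals}

The factor $\widetilde P_1$ in (\ref{dec}) belongs to the renewal queue itself. With two more poles it can be made equal to that of an $M/G/1$ queue.

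\begin{theorem}\label{th.twin}
For every $\rho\in(0,1)$ there are a $GI/G/1$ queue with non-exponential interarrival times and an $M/G/1$ queue with service LST $b^\circ$, both with arrival rate $1$, load $\rho$ and phase-type distributions, such that in both queues
\begin{equation}\label{twin}
\widetilde G_Y(z)=\frac{1-\rho}\rho\,\frac{z\,(1-b^\circ(1-z))}{b^\circ(1-z)-z}\,\Psi^e(z)
\end{equation}
for every $Y\ge1$ with finite mean.
\end{theorem}

\begin{proof}
Take $h=1/\rho$, and take $\gamma$ and $\mu=1+\gamma$ as in the proof of Theorem \ref{th.five}. Now define $c=1372h^2/\omega^2$ and
\[
C=\big((s-3h)^2+\omega^2\big)^3,\qquad R=(s+3h)^2+\omega^2,\qquad F=C+c\,s^3(s+\gamma)R .
\]
At $s=\ii\omega+hx$,
\[
\frac F{(2\ii h\omega)^3}\to(x-3)^3-343(x+3)=(x-24)(x+4)(x+11).
\]
So $F=F_+F_-$, where $F_+$ is the monic real quadratic with zeros $\pm\ii\omega+24h+o(1)$. The zeros of $F_-$ are $\pm\ii\omega-4h+o(1)$ and $\pm\ii\omega-11h+o(1)$. Put
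\[
\beta=\frac{(1+\gamma)R(1)}{F_+(1)},\qquad Q=\frac{s(s+\gamma)R-\beta F_+}{s-1},
\]
\[
a=\frac F{(1-s)C},\qquad b=\frac{\beta C}{QF_-},\qquad b^\circ=\frac{\beta F_+}Q .
\]
Here $Q$ is a monic cubic and $\beta\to\mu$. Further, $Q(s)/\omega^2\to s+\mu$ and $Q(\ii\omega+hx)/\omega^2\to-2h(x+3)$. So the zeros of $Q$ are $-\mu+o(1)$ and $\pm\ii\omega-3h+o(1)$.

The functions $a(-s)$, $b$ and $b^\circ$ equal $1$ at the origin. By Lemma \ref{lem.pos} they are phase-type LSTs for large $\omega$, and $A$ has mean $1$ and degree $7$. Since $b^\circ/b=F/C=1+O(s^3)$, the two service times have the same mean. This mean tends to $1/(1+\gamma)$, and as before we choose $\gamma$ to make it equal to $\rho$.

The definitions give
\[
ab=a_*b^\circ,\qquad 1-ab=\frac{s(s+\gamma)R}{(s-1)Q},\qquad \Phi=-\frac{cQ}C,\qquad \Phi b=-\frac{c\beta}{F_-}.
\]
The functions $\Phi$, $a$ and $ab$ are analytic to the left of the contour, and $\Phi b$ and $b$ are analytic to its right. Also $\Phi=O(|s|^{-3})$. Hence $\Phi a^j$ for $j\ge0$, and $\Phi ba^j$ and $\Phi b^j$ for $j\ge1$, all have integral zero. By Lemma \ref{lem.test} the renewal queue has the decomposition property. So does the $M/G/1$ queue, for which (\ref{twin}) is the case $B=1$ of \cite{KFP}.

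By (\ref{Mn}), it remains to show that the two queues have the same $m_1$. For $k\ge1$ write $a^k(b-1)=a^{k-1}(1-a)-a^{k-1}(1-ab)$. Since $\int a^{k-1}s^{-2}ds=0$, formula (\ref{gbar}) becomes
\[
\bar g_0(k)=\frac1{2\pi\ii}\int\frac{a^{k-1}(1-a)}{s^2(1-ab)}\,ds .
\]
For the $M/G/1$ queue the denominator is the same, and $a_*$ replaces $a$ in the numerator. The two integrands differ by $\Phi$ times a polynomial in $a$ and $a_*$, which has integral zero. So the values $g_0(k)$ agree for $k\ge1$, and by Lemma \ref{lem.crit} the values $m_1(j)$ agree for $j\ge2$. Finally, $M_1(1)=\rho/(1-\rho)$ in both queues by (\ref{wald}), so the values $m_1(1)$ agree as well.
\end{proof}

Thus the working-mode distribution of the number of customers, even if known for every vacation mode, does not determine whether the arrivals are Poisson.

\subsection{The $N$-policy}

Let one renewal stream run without interruption. The server leaves when the system empties and returns when $n$ customers have accumulated. Each working period then opens at an arrival epoch, so no clock has to be reset.

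Take $A$ and $S$ from Theorem \ref{th.five} with $p=1$, or from Theorem \ref{th.twin}. A vacation spends expected time $\E I_n=1$ at level $0$ and expected time $\E A=1$ at each of the levels $1,\dots,n-1$. By (\ref{Mn}), the unconditional steady-state PGF of the number of customers is
\[
\frac{1+M_1(z)}{1+M_1(1)}\cdot\frac{1+z+\dots+z^{n-1}}n .
\]
The first factor is the PGF for the regular queue. So for every $n$, the policy adds to the number of customers an independent variable that is uniform on $\{0,\dots,n-1\}$. This is the Fuhrmann--Cooper formula \cite{FC} for the $N$-policy, now with non-Poisson input.

\end{document}
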